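# Detail-Free Wage Taxation in Markets for Matching with Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a planner who can tax wages in a market for matching with signaling, but who observes only wages and knows neither the technology nor the type distributions. Payoffs are quasilinear, actions are one-dimensional, types form an interval, single-crossing and concavity conditions hold, and beliefs are monotone as under Criterion D1. For every $\varepsilon>0$ we construct one rule that sets tax brackets from the wages being paid. In every such market its equilibrium is unique up to the division of the lowest pair's surplus, and every match is within $\varepsilon$ of its first-best surplus. This rule uses marginal rates that approach one. If marginal rates cannot exceed $\tau$, the supremum of the shares of first-best surplus that can be guaranteed, across markets whose first-best surplus is at least one, is exactly $\tau$. Neither wage restrictions nor knowledge of the market raises this value. A schedule fixed in advance guarantees no positive share.

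## 1 Introduction

A principal who cannot make transfers regulates a better informed agent by limiting what he may choose (Holmström (1984), Alonso and Matouschek (2008), Amador and Bagwell (2013)). Han, Sam, and Shin (2023; henceforth HSS) carry this problem to markets in which workers (senders) take a costly action, such as education, and are then matched with firms (receivers). Their planner confines wages to an interval. A cap saves signaling costs, but it pools workers and so worsens matching. HSS compute the best interval for known technologies and type distributions. They end by asking how the problem changes once the planner can tax.

For a planner who knows the market, the answer goes back to Spence (1974). Part of the wage increase from one worker to the next pays for a more productive action, and the rest pays for a higher type. The planner should tax away the second part. The difficulty is that she does not see this split. The same wages can arise when education is a pure signal and when it is almost entirely human capital, and these cases call for opposite taxes.

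We therefore ask the following questions. How well can a planner do if she observes only wages and knows nothing else about the market? Does she still need to restrict wages? What does she lose if tax rates are bounded?

Our answer rests on a distinction between two kinds of raises. A worker who moves up through wages that others earn overtakes those workers, so part of her raise pays for being taken for a higher type. A worker who moves up through wages that nobody earns overtakes nobody, so her raise pays only for what her action produces. Our rule taxes the first kind of raise and exempts the second. It alternates narrow taxed brackets with exempt brackets, and it ends each exempt bracket just above the lowest wage paid in it.

The market then corrects the tax. Where the tax has pushed actions too low, some pair jumps to the next exempt bracket and chooses the efficient action. The jump leaves a gap in the wage distribution, and the rule leaves most of that gap untaxed. Where actions are too high, nobody jumps, and taxed brackets follow one another almost without interruption.

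Theorem 1 shows that the rule has a unique equilibrium, apart from the division of the lowest pair's surplus. Everyone is matched and matching is assortative. Theorem 2 shows that, with marginal rates rising toward one, every match is within $\varepsilon$ of the first best. The rule and the bound are the same for all markets, and no wage is prohibited. With a constant rate $\tau$, every match keeps the share $\tau$ of its first-best surplus, less $\varepsilon$. The loss is again at most $\varepsilon$ if Spence's corrective rate nowhere exceeds $\tau$.

Theorem 3 shows that these guarantees cannot be improved. The share $\tau$ is the most that even a fully informed planner can guarantee, whatever wage restrictions she adds. In particular, delegation without taxes guarantees no positive share. Neither does any fixed schedule, and no rule based on wages is exactly efficient in all markets.

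All results concern quasilinear markets with an interval of types and a one-dimensional action that satisfy Assumption 1 below. They use the equilibrium notion of HSS, and the planner observes the set of wages without error.

### 1.1 Related literature

The model and the equilibrium notion are those of HSS and Han, Sam, and Shin (2024), with taxes added. Hoppe, Moldovanu, and Sela (2009) and Hopkins (2012) analyze signaling in unregulated matching markets. Frankel and Kartik (2026) measure the waste from signaling, and Whitmeyer (2026) reduces it by coarsening certificates. Our argument against pooling is in the manner of Cho and Sobel (1990). Within a tax bracket, our equilibrium solves the usual differential equation for separation (Mailath (1987)).

The corrective tax that serves as our benchmark is due to Spence (1974). Andersson (1996), Stantcheva (2014), Craig (2023), and Bastani, Blumkin, and Micheletto (2025) study income taxation when employers do not observe productivity. Their optimal taxes are expressed in terms of primitives or statistics that must be supplied to the planner. Huntington-Klein (2021) argues that the shares of signaling and human capital cannot in practice be estimated. In our model the response of wages to the rule reveals them (Corollary 1).

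The idea of letting a schedule depend on the realized distribution of choices is not new. Piketty (1993) uses it to reach the first best in the Mirrlees model when the planner knows the distribution of types. Segal (2003) uses it to set prices when demand is unknown. Our planner must instead correct an informational externality of unknown size. To our knowledge, the use of gaps in the wage distribution for this purpose, and the resulting guarantees, are new.

## 2 Preliminaries

There are unit masses of senders and receivers. A sender has a private type $z\in(0,1]$, drawn from an atomless distribution $G$ with full support. We label each receiver by the sender type at his percentile. Receiver types $x$ are then also distributed by $G$, and the original receiver distribution is absorbed into the match value.

Suppose that sender $z$ takes action $s\ge0$, is hired by receiver $x$ at wage $t\ge 0$, and pays tax $T(t)$. Their payoffs are
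$$t-T(t)-c(s,z)\qquad\text{and}\qquad v(x,s,z)-t .$$
Unmatched agents get zero. Write $S(s,z)=v(z,s,z)-c(s,z)$ for the surplus of an assortative match.

**Assumption 1.**

1. The functions $v:[0,1]\times\mathbb R_+\times[0,1]\to\mathbb R_+$ and $c:\mathbb R_+\times(0,1]\to\mathbb R_+$ are continuous, and $c(0,z)=0$. The derivatives $v_x,v_z,c_z$ exist and are continuous where $x,z>0$.
2. Where $x,s,z>0$, both functions are $C^2$, with $c_s,c_{ss},v_z>0$, $c_{sz}<0$, $v_{ss}\le0$, and $v_x,v_s,v_{xs},v_{xz},v_{sz}\ge0$.
3. $S(s,1)\to-\infty$ as $s\to\infty$. The maximizer $s^*(z)$ of $S(\cdot,z)$ satisfies $v_z(z,s^*(z),z)>0$.

The last inequality is automatic when $s^*(z)>0$. A *market* is a triple $(v,c,G)$ that satisfies Assumption 1. Pure signaling ($v_s=0$) and homogeneous receivers ($v_x=0$) are allowed.

The efficient action $s^*$ is continuous and nondecreasing. Let $S^*(z)=S(s^*(z),z)$ and $\underline S=S^*(0+)\geq 0$. By supermodularity, assortative matching is efficient, so first-best surplus is $\Pi^*=\int S^*dG$. The envelope theorem gives $S^*=U^*+V^*+P$, where
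$$U^*(z)=-\int_0^z c_z\,dy,\qquad V^*(z)=\underline S+\int_0^z v_x\,dy,\qquad P(z)=\int_0^z v_z\,dy .$$
The integrands are nonnegative and are evaluated at type $y$ and action $s^*(y)$. In particular, $S^*>0$.

The first two terms are the rents that senders and receivers earn at the efficient actions. The wage that leaves receivers their rent is $t^*(z)=v(z,s^*(z),z)-V^*(z)$. The term $P(z)$ is the part of this wage that pays for type, and it is Spence's corrective tax. The net wage $t^*-P=U^*+c(s^*(z),z)$ is nondecreasing, since between $y$ and $z>y$ it rises by at least $c(s^*(z),z)-c(s^*(y),z)$.

A *policy* consists of a closed set $D\subseteq\mathbb R_+$ of permitted wages and a nondecreasing tax $T:\mathbb R_+\to\mathbb R_+$. We require $T(0)=0$ and that the net wage $w(t)=t-T(t)$ be strictly increasing. Revenue is returned equally to all agents, matched or not, so the budget balances and the rebate affects no choice. The intervals of HSS are policies with $T=0$. A *rule* assigns a policy to each distribution of wages. Events occur in the following order.

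1. The planner announces a rule.
2. Senders choose actions, which receivers observe and the planner does not.
3. Pairs form and agree on wages. Each agent takes as given the policy that the rule assigns to the resulting wage distribution.

An *outcome* consists of an entry threshold $z_\ell\in[0,1]$, a nondecreasing action function $\sigma$, and a wage function $t(\cdot)$ with values in $D$. Both functions are defined on $(z_\ell,1]$. Types up to $z_\ell$ stay out. Receiver $x>z_\ell$ hires a random sender among those who choose $\sigma(x)$. We take $\sigma$ to be left-continuous, which only settles the choices of countably many indifferent types.

If a nondegenerate interval of types chooses $s$, the belief $\mu(s)$ is $G$ conditioned on that interval. Otherwise $\mu(s)$ is the point mass at
$$\sup\big(\{z_\ell\}\cup\{z>z_\ell:\sigma(z)\le s\}\big).$$
These are the stronger monotone beliefs of HSS, which correspond to Criterion D1. Let $\bar v(x,s)=\mathbb E_{\mu(s)}[v(x,s,\cdot)]$. Payoffs are
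$$U(z)=w(t(z))-c(\sigma(z),z),\qquad V(x)=\bar v(x,\sigma(x))-t(x),$$
and both are zero for types that stay out.

**Definition 1.** An outcome is an *equilibrium* of a policy if the following conditions hold.

- **(E1)** $U,V\ge0$. For all $x,z$ and all $y>z_\ell$, we have $U(z)\ge w(t(y))-c(\sigma(y),z)$ and $V(x)\ge\bar v(x,\sigma(y))-t(y)$.
- **(E2)** There are no $x,z,s$ and $t'\in D$ such that $w(t')-c(s,z)>U(z)$ and $\bar v(x,s)-t'>V(x)$.

It is an equilibrium of a rule if it is an equilibrium of the policy that the rule assigns to its wage distribution.

The *surplus* of an equilibrium is $\int(U+V)\,dG$ plus tax revenue.

## 3 Full Implementation through Taxation

### 3.1 The gap rule

Fix $\varepsilon>0$ and rates $\tau_0,\tau_1,\ldots\in(0,1)$. Let $\eta_i=2^{-i-2}\varepsilon$, so that $\sum_i\eta_i=\varepsilon/2$.

**Definition 2 (Gap rule).** Every wage is permitted. Let $W$ be the support of the wage distribution. Set $e_0=0$ and, recursively,
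$$m_i=\min\{t\in W:t\ge e_i\},\qquad b_i=m_i+\eta_i,\qquad e_{i+1}=b_i+\varepsilon .$$
If $W$ has no element at or above $e_i$, set $m_i=b_i=\infty$ and stop. The marginal rate is $0$ on the *exempt bracket* $[e_i,b_i)$ and $\tau_i$ on the *taxed bracket* $[b_i,e_{i+1})$.

The tax due in exempt bracket $i$ is $T_i=\varepsilon\sum_{j<i}\tau_j$. The tax due on any wage depends only on the lower wages that are paid. Equilibrium wages are bounded by $t(1)$, so there are finitely many brackets. The net wage $w$ therefore has a continuous inverse $p:\mathbb R_+\to\mathbb R_+$, and (E2) is equivalent to
$$\bar v(x,s)-V(x)\le p\big(U(z)+c(s,z)\big)\qquad\text{for all }x,z,s. \tag{1}$$

### 3.2 Full implementation

Let $L(z)=S^*(z)-S(\sigma(z),z)$ be the loss in the match of type $z$. Let $J(z)=S^*(z)-U(z)-V(z)$. When the equilibrium is separating, $J(z)=L(z)+T(t(z))$.

**Lemma 1.** *Every equilibrium of a gap rule has the following properties.*

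1. *$z_\ell=0$, and $\sigma$ and $t$ are strictly increasing and jump at the same types. The payoffs are locally absolutely continuous, with $U'(z)=-c_z(\sigma(z),z)$ and $V'(z)=v_x(z,\sigma(z),z)$ almost everywhere.*
2. *If $t(z)$ is in an exempt bracket, then $\sigma(z)\ge s^*(z)$. Moreover, $J(0+)=L(0+)=0$ and $\sigma(0+)=s^*(0+)$.*
3. *If $\sigma$ jumps at $z$ and $t(z)\in[e_i,e_{i+1})$, then $\sigma(z+)=s^*(z)$, $t(z+)=m_{i+1}$, and $J(z)=T_{i+1}$.*
4. *If $\sigma(z)<s^*(z)$ and $t(z)\in[e_i,e_{i+1})$, then $J(z)\le T_{i+1}$.*

By part 3, every gap in the wage distribution ends at an efficient action. By part 4, a pair whose action is too low loses no more than the extra tax it would pay to reach the next exempt bracket.

**Theorem 1.** *Fix a gap rule and a market. For each $u_0\in[0,\underline S]$ there is exactly one equilibrium with $U(0+)=u_0$, and there are no others. These equilibria have the same actions, the same assortative matching, and the same tax payments. They differ only by a constant added to all wages.*

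The equilibrium is thus unique when $\underline S=0$. The planner can also reach it without committing to a rule, by posting ordinary schedules one after another. Fix $u_0$. Let $T^{(j)}$ agree with the equilibrium schedule on $[0,e_j]$ and be constant above $e_j$.

**Proposition 1.** *The fixed policy $(\mathbb R_+,T^{(j)})$ has exactly one equilibrium with $U(0+)=u_0$. The least element of its wage support at or above $e_j$ is $m_j$, and there is no such element if $m_j=\infty$.*

The planner starts with $T^{(0)}=0$. Each observation of $m_j$ tells her $T^{(j+1)}$. If the market and $u_0$ stay the same across rounds, she arrives at the outcome of Theorem 1 after posting at most $2+t(1)/\varepsilon$ schedules.

## 4 Optimal Delegation with Taxation

For $\theta\in[0,1]$, define
$$\Delta_\theta(z)=\sup_{0<y\le z}\Big\{P(z)-P(y)-\theta\,[t^*(z)-t^*(y)]\Big\}.$$
This is the part of the corrective tax that a marginal rate $\theta$ fails to collect. Since $P$ and $t^*-P$ are nondecreasing,
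$$0\le\Delta_\theta(z)\le(1-\theta)P(z)\le(1-\theta)S^*(z). \tag{2}$$

**Theorem 2.** *In every market, every equilibrium of a gap rule satisfies, for all $z\in(0,1]$ and $\theta\in[0,1]$,*
$$L(z)\le\max\Big\{\varepsilon,\ \ \Delta_\theta(z)+\frac\varepsilon2+\varepsilon\sum_i(\theta-\tau_i)^+\Big\}. \tag{3}$$
*In particular:*

- **(a)** *If $\tau_i=1-2^{-i-2}$, then $S(\sigma(z),z)\ge S^*(z)-\varepsilon$ for all $z$.*
- **(b)** *If $\tau_i=\tau$ for all $i$, then $S(\sigma(z),z)\ge\tau S^*(z)-\varepsilon$ for all $z$.*
- **(c)** *If $\tau_i=\tau$ for all $i$ and $\tau t^*-P$ is nondecreasing, then $S(\sigma(z),z)\ge S^*(z)-\varepsilon$ for all $z$.*

**Proof.** If $\sigma(z)=s^*(z)$, there is no loss. If $\sigma(z)<s^*(z)$ and $t(z)\in[e_i,e_{i+1})$, Lemma 1.4 gives $L(z)\le T_{i+1}-T_i\le\varepsilon$.

Suppose that $\sigma(z)>s^*(z)$. Let $(z_0,z]$ be the longest interval ending at $z$ on which $\sigma>s^*$. It is nondegenerate because $\sigma$ is left-continuous. By Lemma 1.3, $\sigma$ does not jump inside it. Hence every wage between $t(z_0+)$ and $t(z)$ belongs to $W$.

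We also have $\sigma(z_0+)=s^*(z_0+)$ and $L(z_0+)=0$. For $z_0=0$ this is Lemma 1.2. For $z_0>0$ it follows from $\sigma(z_0)\le s^*(z_0)\le\sigma(z_0+)$, together with Lemma 1.3 if there is a jump.

On $(z_0,z]$ define
$$\Lambda(y)=L(y)+\theta\big[v(y,\sigma(y),y)-v(y,s^*(y),y)\big].$$
Then $\Lambda\ge L$ and $\Lambda(z_0+)=0$. Substitute $L=(U^*+V^*+P)-(U+V+T)$, $v(y,\sigma,y)=t+V$, and $v(y,s^*,y)=t^*+V^*$. This gives
$$\Lambda=\big[\theta t-T(t)\big]+\big[P-\theta t^*\big]-(U-U^*)-(1-\theta)(V-V^*).$$

We bound the change in each term over $(z_0,z]$. Because $\sigma>s^*$, Lemma 1.1 shows that $U-U^*$ and $V-V^*$ are nondecreasing. The second term rises by at most $\Delta_\theta(z)$. The first term changes by the integral of $\theta-T'$ over an interval contained in $W$. Exempt bracket $i$ meets $W$ only within $[m_i,b_i)$, so it contributes at most $\eta_i$. Taxed bracket $i$ contributes at most $\varepsilon(\theta-\tau_i)^+$. This proves (3).

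For (a), take $\theta=1$ and use (2). For (b), take $\theta=\tau$ and use (2). For (c), take $\theta=\tau$ and note that $\Delta_\tau=0$. $\blacksquare$

The taxes that the rule collects also tell the planner how much of each first-best wage is a return to signaling.

**Corollary 1.** *In cases (a) and (c) of Theorem 2, $\sigma(z)\to s^*(z)$ and $T(t(z))\to P(z)$ for every $z$ as $\varepsilon\to0$.*

**Proof.** Since $L(z)\le\varepsilon$, strict concavity gives $\sigma(z)\to s^*(z)$. Let $R=U+V$ and $R^*=U^*+V^*$. By Lemma 1.1 and bounded convergence, $R(z)-R(y)\to R^*(z)-R^*(y)$ for $0<y<z$. Both $R(y)$ and $R^*(y)$ lie in $[\underline S,S^*(y)]$, so letting $y\downarrow0$ yields $R(z)\to R^*(z)$. Therefore $T(t(z))=S(\sigma(z),z)-R(z)\to P(z)$. $\blacksquare$

### 4.1 The parametrized model

In our labeling, the parametrized model of HSS is $v=Akx^qs^az$ and $c=\beta s^2/z$, with $0\le a<1$ and $q\ge0$. It satisfies Assumption 1 with $\underline S=0$, for any atomless full-support $G$.

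The efficient action is $s^*(z)=(aAkz^{q+2}/2\beta)^{1/(2-a)}$. Along it, $P'=v/z$ and $(t^*-P)'=\frac{a(q+2)}{2-a}\,v/z$. Hence
$$P=\tau^*t^*,\qquad \tau^*=\frac{2-a}{2+a+aq}.$$
By Theorem 2(c), any constant rate $\tau\ge\tau^*$ leaves every match within $\varepsilon$ of the first best. The planner needs only an upper bound on $\tau^*$.

In the baseline design of HSS, $a=1/2$ and $q=1$. Full delegation without taxes gives $\sigma=2^{2/3}s^*$ and retains $2^{4/3}/3\approx84\%$ of first-best surplus. The gap rule with $\tau=1/2$ retains all but $\varepsilon$. The same rule does so in every specification with $a(3+q)\ge2$.

### 4.2 Limits of regulation

**Theorem 3.** *Let $\gamma>0$.*

- **(a)** *For each $\tau\in[0,1)$ there is a market with $\Pi^*\ge1$ in which every equilibrium of every policy with $T(t)\le\tau t$ for all $t$ has surplus at most $(\tau+\gamma)\Pi^*$.*
- **(b)** *For each policy there is a market with $\Pi^*\ge1$ in which every equilibrium has surplus at most $\gamma\Pi^*$.*
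- **(c)** *For each rule there is a market in which either no equilibrium exists or some equilibrium has surplus less than $\Pi^*$.*

Say that a rule *guarantees* a share if, in every market with $\Pi^*\ge1$, it has an equilibrium and all of its equilibria deliver at least that share of $\Pi^*$. Theorems 1, 2(b), and 3(a) then solve the planner's worst-case problem. Among rules whose marginal rates are at most $\tau$, the supremum of guaranteed shares is $\tau$, and gap rules approach it as $\varepsilon\to0$.

Part (a) allows the policy to be tailored to the market and to use any closed set of wages, so neither information nor wage restrictions raise this value. By part (b), a positive guarantee requires feedback from wages. By part (c), the $\varepsilon$ in Theorem 2(a) cannot be removed.

## 5 Conclusion

Without taxes, a planner in a market for matching with signaling trades the cost of signaling against the cost of pooling, and she can guarantee no positive share of surplus. With taxes that respond to the wages being paid, she can permit every wage, keep matching assortative, and approach the first best without knowing the market. Her guarantee equals the highest marginal rate that she may use.

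The argument relies on a one-dimensional action, an interval of types, and exact observation of gaps in the wage distribution. We do not know what can be guaranteed when senders have several signals or when wages are observed with noise.

---

# Appendix

We use the envelope theorem of Milgrom and Segal (2002) in the following form. The maximum of a family of differentiable functions with uniformly bounded derivatives is absolutely continuous, and its derivative almost everywhere is that of any maximizing member.

## A Separating Arcs

For $\rho\in(0,1]$, let
$$S_\rho(s,z)=\rho v(z,s,z)-c(s,z),\qquad \Gamma_\rho(s,z)=\rho v_x(z,s,z)-c_z(s,z).$$
The function $S_\rho$ is strictly concave in $s$. Denote its maximizer by $s_\rho^*(z)\le s^*(z)$ and its maximum by $S^*_\rho(z)$. The function $\Gamma_\rho$ is continuous, nonnegative, and nondecreasing in $s$.

A function $\sigma$ on an interval of types is a *$\rho$-arc* if $\sigma\ge s^*_\rho$ and $r(z)=S_\rho(\sigma(z),z)$ is locally absolutely continuous with $r'=\Gamma_\rho(\sigma(z),z)$ almost everywhere.

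**Lemma 2.**

1. *Two $\rho$-arcs on $(z_0,z_1)$, with $z_0\ge0$, coincide if they have the same finite limit $r(z_0+)$.*
2. *Let $z_0\in(0,1)$ and $s_0\ge s^*(z_0)$, with strict inequality if $\rho<1$. There is a $\rho$-arc on $(z_0,1]$ with $\sigma(z_0+)=s_0$. There is also a $1$-arc on $(0,1]$ with $r(0+)=\underline S$. These arcs are $C^1$, have $\sigma'>0$, and lie strictly above $s^*_\rho$.*

**Proof.** Let $\xi(z,r)$ be the action $s\ge s^*_\rho(z)$ with $S_\rho(s,z)=\min\{r,S^*_\rho(z)\}$. It is continuous, and it is nonincreasing in $r$. On an arc, $\sigma=\xi(z,r)$ and
$$r'=F(z,r):=\Gamma_\rho(\xi(z,r),z).$$
The function $F$ is continuous, nonnegative, and nonincreasing in $r$. The distance between two solutions is therefore nonincreasing, which proves part 1.

Peano's theorem gives a solution from $r(z_0)=S_\rho(s_0,z_0)$. It extends to $z=1$ because $0\le r'\le F(z,r(z_0))$. Put $d=S^*_\rho-r$ and $\sigma=\xi(z,r)$. Where $d\le0$, the envelope theorem gives $d'=\rho v_z(z,s^*_\rho,z)$. Where $d>0$, the implicit function theorem shows that $\sigma$ is $C^1$ with $\partial_sS_\rho\cdot\sigma'=-\rho v_z$, so that $\sigma'>0$.

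If $\rho=1$, then $d'>0$ whenever $d\le0$. Thus $d(z_0)\ge0$ implies $d>0$ on $(z_0,1]$. If $\rho<1$, then $d(z_0)>0$. At a first zero of $d$ we would have $s^*_\rho=\sigma>s_0>0$ and hence $d'>0$, which is impossible.

For the arc from zero, take $\rho=1$ and let $r_n$ be the solution with $r_n(1/n)=\underline S$. Then $\underline S\le r_n\le S^*$, and $r_{n+1}\ge r_n$ on $[1/n,1]$ because solutions cannot cross. By bounded convergence, the limit $r$ solves the equation on $(0,1]$. It satisfies $\underline S\le r\le S^*$. Hence $r(0+)=\underline S$, and $d>0$ as before. $\blacksquare$

## B Proof of Lemma 1

**Step 1: everyone enters.** Suppose that some $z<z_\ell$, so that $U(z)=V(z)=0$. All beliefs are supported on $[z_\ell,1]$. Since $S(0,z)\ge0$, $S^*(z)>0$, and $S$ is concave in $s$, some action has $S(s,z)>0$ and $c(s,z)<b_0$. This violates (1) with $x=z$.

**Step 2: nobody pools.** Suppose that a nondegenerate interval of types with upper end $y$ chooses $s_0$, and let $z$ be interior to it. Beliefs at actions above $s_0$ are supported on $[y,1]$. If $v_z(z,s_0,z)>0$, then $v(z,s_0,y)>\bar v(z,s_0)$. So (1) fails with $x=z$ and $s$ slightly above $s_0$.

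Otherwise Assumption 1 gives $s_0=0<s^*(z)$, and the pool earns the lowest wage $m_0$. For small $s>0$, the wage $m_0+c(s,z)$ is untaxed, and
$$\bar v(z,s)-\bar v(z,0)\ge v(z,s,y)-v(z,0,y)\ge v(z,s,z)-v(z,0,z)>c(s,z).$$
Again (1) fails.

**Step 3: local conditions.** The action function is strictly increasing, and by (E1) so is $t$. The envelope theorem, applied to (E1) on each $[\delta,1]$, gives the formulas for $U'$ and $V'$. Since $t(z)=p(U(z)+c(\sigma(z),z))$, the functions $t$ and $\sigma$ jump together. This proves part 1. The set $W$ is the closure of the range of $t$.

Define
$$\Phi_z(s)=v(z,s,z)-V(z)-p\big(U(z)+c(s,z)\big).$$
Equivalently, $\Phi_z(s)$ is $S(s,z)-U(z)-V(z)$ minus the tax on the wage $p(U(z)+c(s,z))$. We have $\Phi_z(\sigma(z))=0$, and for $z<1$ continuity gives $\Phi_z(\sigma(z+))=0$. Beliefs at $s\ge\sigma(z)$ are at least $z$, so (1) implies
$$\Phi_z(s)\le0\qquad\text{for all }s\ge\sigma(z). \tag{A1}$$

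Suppose that $t(z)$ lies in a bracket with marginal rate $1-\rho$. For $s$ slightly above $\sigma(z)$, we have $\rho\Phi_z(s)=S_\rho(s,z)-S_\rho(\sigma(z),z)$. Hence $\sigma(z)\ge s^*_\rho(z)$. Taking $\rho=1$ gives the first claim of part 2.

On an interval of types whose wages all lie in this bracket, $U+\rho V-S_\rho(\sigma,z)=w(t)-\rho t$ is constant. So $\sigma$ is a $\rho$-arc there.

**Step 4: the lowest types.** For small $z$ we have $t(z)<b_0$ and thus $\sigma(z)\ge s^*(z)$. The wage $U(z)+c(s^*(z),z)$ is then untaxed. Applying (1) with $x=z$ and $s=s^*(z)$ gives
$$0\le L(z)\le J(z)\le v(z,s^*(z),z)-v(z,s^*(z),0). \tag{A2}$$
The right side tends to zero by uniform continuity.

Suppose that $s_1:=\sigma(0+)>s^*(y)$ for some $y$. For all $z<y$, increasing differences and concavity give
$$L(z)\ge S(s^*(y),z)-S(\sigma(z),z)\ge S^*(y)-S(\sigma(z),y)\ge S^*(y)-S(s_1,y)>0.$$
This contradicts $L(0+)=0$. Thus $\sigma(0+)\le s^*(0+)$, and part 2 follows.

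**Step 5: jumps.** Let $\sigma$ jump at $z$, with $t(z)\in[e_i,e_{i+1})$. The function $p$ is convex and strictly increasing on $[w(e_i),w(e_{i+1})]$. If $t(z+)\le e_{i+1}$, then $\Phi_z$ is strictly concave on $[\sigma(z),\sigma(z+)]$ and zero at both ends, which contradicts (A1).

Hence $t(z)<e_{i+1}<t(z+)$. No element of $W$ lies strictly between $t(z)$ and $t(z+)$, so $t(z+)=m_{i+1}$. This wage is interior to an exempt bracket. Near $\sigma(z+)$ we therefore have
$$\Phi_z(s)=S(s,z)-U(z)-V(z)-T_{i+1}.$$
By (A1), this function has a local maximum of zero at $\sigma(z+)$. So $\sigma(z+)=s^*(z)$ and $J(z)=T_{i+1}$, which proves part 3.

**Step 6: actions that are too low.** At almost every type with $\sigma\le s^*$,
$$J'=v_z(z,s^*,z)+\Gamma_1(s^*,z)-\Gamma_1(\sigma,z)>0. \tag{A3}$$
Take $z$ as in part 4, and let $z_1=\sup\{y\geq z:\sigma<s^*\text{ on }[z,y]\}$. No wage on $[z,z_1)$ is in an exempt bracket, by part 2. By part 3, there is then no jump in $[z,z_1)$. Thus $t(z_1)\le e_{i+1}$ and $\sigma(z_1)\le s^*(z_1)$. By (A3), it suffices to show that $J(z_1)\le T_{i+1}$.

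If $\sigma(z_1)=s^*(z_1)$, then $J(z_1)=T(t(z_1))\le T_{i+1}$. Otherwise $t(z_1)<e_{i+1}$ by part 2, and there are two cases.

- If $z_1<1$, then $\sigma$ must jump at $z_1$, and part 3 gives $J(z_1)=T_{i+1}$.
- If $z_1=1$, then $m_{i+1}=\infty$ and no wage is taxed by more than $T_{i+1}$. Now (A1) at $s^*(1)$ gives $J(1)\le T_{i+1}$. $\blacksquare$

## C Proof of Theorem 1

**Uniqueness.** By Lemma 1.2, $U(0+)+V(0+)=\underline S$, so $U(0+)\in[0,\underline S]$. Take two equilibria with the same $U(0+)$. Near zero, both are $1$-arcs with $r=U+V\to\underline S$. By Lemma 2.1 their actions agree there, and hence so do their payoffs and wages.

Let $z$ be the largest type such that they agree on $(0,z]$, and suppose that $z<1$. Let $t(z)\in[e_i,e_{i+1})$. The brackets below $e_{i+1}$ depend only on wages up to $t(z)$, so they are common to both equilibria.

Suppose that one equilibrium jumps at $z$. Then $\sigma(z)<s^*(z)$ and $J(z)=T_{i+1}$. If the other did not jump, its types just above $z$ would have $\sigma<s^*$ and wages below $e_{i+1}$. By (A3) they would also have $J>T_{i+1}$, contrary to Lemma 1.4. So either both jump to $s^*(z)$ or neither jumps.

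In both cases, the two equilibria have the same $\sigma(z+)$, and types just above $z$ face the same marginal rate. Lemma 2.1 extends the agreement beyond $z$, a contradiction.

**Construction.** Fix $u_0\in[0,\underline S]$. We build $\sigma$ from the arcs of Lemma 2.2, beginning with the $1$-arc from zero. Set
$$U(z)=u_0-\int_0^zc_z(\sigma(y),y)\,dy,\qquad V(z)=\underline S-u_0+\int_0^zv_x(y,\sigma(y),y)\,dy .$$
The integrals converge at zero because their nonnegative integrands sum to $r'$ on the first arc.

Define the wage $t=v(z,\sigma,z)-V$, the net wage $\nu=U+c(\sigma,z)$, and the tax $t-\nu=S(\sigma,z)-U-V$. Along a $\rho$-arc, $\nu'=c_s\sigma'>0$ and $\nu-\rho t$ is constant. So the wage rises strictly, and the tax rises with it at the rate $1-\rho$. On the first arc the tax is zero and $t=\nu\ge0$.

Stage $i$ begins with tax $T_i$ and with a wage whose right limit we call $m_i\ge e_i$. Put $b_i=m_i+\eta_i$ and $e_{i+1}=b_i+\varepsilon$. We proceed as follows, stopping as soon as type $1$ is reached.

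1. Follow a $1$-arc until the wage is $b_i$. At that point $\sigma>s^*$.
2. Follow a $(1-\tau_i)$-arc until the continuous function
$$K(z)=\max_{s\ge\sigma(z)}S(s,z)-U(z)-V(z),$$
which starts at $T_i$, first reaches $T_{i+1}$. Since $K$ is at least the tax, the wage does not exceed $e_{i+1}$.
3. At that type $z$, begin the next stage at the action $\max\{\sigma(z),s^*(z)\}$. The tax becomes $K(z)=T_{i+1}$.

We check that $m_{i+1}\ge e_{i+1}$. Let $[v]$ and $[c]$ be the increases in $v$ and $c$ in item 3, so that the wage rises by $[v]$. Since $\sigma(z)\geq s^*_{1-\tau_i}(z)$, we have $(1-\tau_i)[v]\le[c]$. Therefore
$$\tau_i\,(e_{i+1}-t(z))=[v]-[c]\le\tau_i[v],$$
as required. When there is a jump, $K(z)$ exceeds the tax, so $t(z)<e_{i+1}$. Thus $m_{i+1}$ is the least element of the constructed wage support at or above $e_{i+1}$.

Throughout, $S(\sigma(z),1)\ge S(\sigma(z),z)\ge U(z)+V(z)\ge0$. So actions and wages are bounded. Since $m_{i+1}\ge m_i+\varepsilon$, the construction reaches type $1$ in finitely many stages.

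Applied to the constructed wages, the gap rule returns these brackets and these taxes. Changing $u_0$ adds a constant to all wages and leaves actions and taxes unchanged.

**Verification.** Clearly $U,V\ge0$. Consider an action $s$ whose belief is a type $y>0$. Then $\sigma\le s$ up to $y$ and $\sigma>s$ above $y$. The formulas for $U'$ and $V'$ give, for all $x$ and $z$,
$$U(z)+c(s,z)\ge U(y)+c(s,y),\qquad v(x,s,y)-V(x)\le v(y,s,y)-V(y).$$
With $s=\sigma(y)$, these inequalities are (E1). In general, they reduce (1) to $\Phi_y(s)\le0$, where $s\ge\sigma(y)$.

If $\sigma(y)\ge s^*(y)$, this holds because a higher action lowers $S$ and does not lower the tax. Otherwise $y$ lies on the arc in item 2 of some stage $i$. Let $\rho=1-\tau_i$ and $t'=p(U(y)+c(s,y))$.

- If $t'\le e_{i+1}$, then $\rho\Phi_y(s)=S_\rho(s,y)-S_\rho(\sigma(y),y)\le0$.
- If $t'>e_{i+1}$, then $\Phi_y(s)\le K(y)-T_{i+1}\le0$.

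Finally, suppose that the belief at $s$ is $0$, so that $s\le\sigma$ everywhere. For $y<\min\{x,z\}$, the same formulas give $v(x,s,0)-V(x)\le v(y,s,y)-V(y)$ and $U(z)+c(s,z)\ge U(y)+c(s,y)$. Since $p$ lies above the identity,
$$v(x,s,0)-V(x)-p\big(U(z)+c(s,z)\big)\le S^*(y)-U(y)-V(y).$$
The right side tends to zero as $y\downarrow0$. Hence (1) holds. $\blacksquare$

## D Proof of Proposition 1

Run the construction of Appendix C with $\eta_j=\infty$. The verification is unchanged, so this yields an equilibrium of the fixed policy $T^{(j)}$. It agrees with the equilibrium of the gap rule up to and including the start of stage $j$, which gives the claim about $m_j$.

Consider any equilibrium of $T^{(j)}$ with $U(0+)=u_0$. Steps 1–3 of Appendix B apply to it. In Step 2, a pool at action zero has net wage $u_0\le m_0<b_0$, and that is all the step requires.

Near zero, the constructed action is at least $s^*$. Hence $\limsup_{z\downarrow0}[U(z)+c(s^*(z),z)]\le m_0$, and (A2) holds for small $z$. As in Step 4, we obtain $V(0+)=\underline S-u_0$ and $\sigma(0+)\le s^*(0+)$. Therefore
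$$t(0+)\le v(0,s^*(0+),0)-(\underline S-u_0)=m_0<b_0 .$$
So the equilibrium starts on the same $1$-arc as the constructed one.

Suppose that the two agree on $(0,z]$, with $z<1$. They share the function $\Phi_z$. In each, $\sigma(z+)$ is the largest zero of $\Phi_z$: at any higher action the belief exceeds $z$, so (1) gives $\Phi_z<0$. The two therefore have the same $\sigma(z+)$ and continue in the same bracket. Lemma 2.1 extends their agreement beyond $z$, so they coincide. $\blacksquare$

## E Proof of Theorem 3

Assume that $\gamma<1$, and let $G$ be uniform.

**Part (a).** Put $\kappa=\gamma/4$. For $\delta>0$, let $v=f(x)g(z)$ and $c=(1+\kappa(1-z))s^2$, where
$$f(x)=(1+\delta-x)^{-\kappa}-(1+\delta)^{-\kappa},\qquad g(z)=(1+\delta-z)^{\kappa-1}.$$
This is a market with $s^*=0$. Let $\lambda=\ln(1+1/\delta)$. Then $\Pi^*=\int fg\ge\lambda-1/\kappa$. For small $\delta$ we thus have $\Pi^*\ge1$ and $\lambda\le2\Pi^*$, and $\Pi^*\to\infty$ as $\delta\to0$.

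Take any equilibrium of any policy. Let $\bar g(y)$ be the mean of $g$ among the senders who choose $\sigma(y)$, and let it be zero if $y\le z_\ell$. Chebyshev's inequality within each pool gives $\int h\bar g\le\int hg$ for every nondecreasing $h\ge0$. In particular, output is at most $\Pi^*$. Since $U,V\ge0$, the wage bill and total signaling cost are also at most $\Pi^*$.

Because $f(0)=0$, we have $U(0+)=V(0+)=0$. By (E1), $U(z)\le U(y)+\kappa\sigma(z)^2$ for all $y<z$ whenever $z$ enters. Hence $U(z)\le\kappa c(\sigma(z),z)$ and $\int U\le\kappa\Pi^*$. The envelope theorem gives $V'=f'\bar g$, so
$$\int V=\int(1-y)f'(y)\,\bar g(y)\,dy\le\kappa\int(1+\delta-y)^{-\kappa}\,\bar g(y)\,dy\le\kappa\lambda\le2\kappa\Pi^*.$$
Surplus is therefore at most $3\kappa\Pi^*$ plus revenue. If $T(t)\le\tau t$, revenue is at most $\tau\Pi^*$.

**Part (b).** If $T$ is bounded, use the market of part (a), with $\delta$ so small that $\sup T\le\kappa\Pi^*$.

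If $T$ is unbounded, choose $t_0$ with $T(t_0)>5$. For $M>0$, let
$$v=(M+4)s+\gamma z,\qquad c=Ms+(2-z)s^2 .$$
This is a market with $\Pi^*\ge2$. A match with action $s$ has expected surplus at most $4s-s^2+\gamma\le5$. Since $U,V\ge0$, no tax payment exceeds $5$, and so all wages are below $t_0$. Then $U\ge0$ implies $\sigma\le t_0/M$. Surplus is at most $4t_0/M+\gamma$, which is at most $\gamma\Pi^*$ for large $M$.

**Part (c).** Let $v=(2s+1)(1+z)$ and $c=s^2/(1+z)$, so that $s^*(z)=(1+z)^2$. If the rule has no equilibrium with surplus $\Pi^*$ in this market, we are done. Otherwise, such an equilibrium has $z_\ell=0$ and, by left-continuity, $\sigma=s^*$ everywhere. For small $\zeta>0$, the function
$$\tilde v=v+\zeta\,z(1-z)\big(s-(1+z)^2\big)$$
also satisfies Assumption 1.

The added term vanishes on the equilibrium path. It also vanishes at the off-path beliefs, which are $0$ and $1$. So $\bar v$ is unchanged, and the same outcome, with the same wage distribution, is an equilibrium of the rule in the new market. There $\tilde v_s>c_s$ at $\sigma(z)$ for all $z\in(0,1)$, so surplus falls short of the first best. $\blacksquare$

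## References

Alonso, R., and N. Matouschek (2008). Optimal delegation. *Review of Economic Studies* 75, 259–293.

Amador, M., and K. Bagwell (2013). The theory of optimal delegation with an application to tariff caps. *Econometrica* 81, 1541–1599.

Andersson, F. (1996). Income taxation and job-market signaling. *Journal of Public Economics* 59, 277–298.

Bastani, S., T. Blumkin, and L. Micheletto (2025). Optimal redistribution and education signaling. *International Economic Review* 66(3).

Cho, I.-K., and J. Sobel (1990). Strategic stability and uniqueness in signaling games. *Journal of Economic Theory* 50, 381–413.

Craig, A. (2023). Optimal income taxation with spillovers from employer learning. *American Economic Journal: Economic Policy* 15(2).

Frankel, A., and N. Kartik (2026). How wasteful is signaling? arXiv:2601.14454.

Han, S., A. Sam, and Y. Shin (2023). Optimal delegation in markets for matching with signaling. arXiv:2303.09415.

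Han, S., A. Sam, and Y. Shin (2024). Monotone equilibrium in matching markets with signaling. *Journal of Economic Theory* 216.

Holmström, B. (1984). On the theory of delegation. In M. Boyer and R. Kihlstrom (eds.), *Bayesian Models in Economic Theory*. North-Holland.

Hopkins, E. (2012). Job market signaling of relative position, or Becker married to Spence. *Journal of the European Economic Association* 10, 290–322.

Hoppe, H., B. Moldovanu, and A. Sela (2009). The theory of assortative matching based on costly signals. *Review of Economic Studies* 76, 253–281.

Huntington-Klein, N. (2021). Human capital versus signaling is empirically unresolvable. *Empirical Economics* 60.

Mailath, G. (1987). Incentive compatibility in signaling games with a continuum of types. *Econometrica* 55, 1349–1365.

Milgrom, P., and I. Segal (2002). Envelope theorems for arbitrary choice sets. *Econometrica* 70, 583–601.

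Piketty, T. (1993). Implementation of first-best allocations via generalized tax schedules. *Journal of Economic Theory* 61, 23–41.

Segal, I. (2003). Optimal pricing mechanisms with unknown demand. *American Economic Review* 93, 509–529.

Spence, M. (1974). Competitive and optimal responses to signals: An analysis of efficiency and distribution. *Journal of Economic Theory* 7, 296–332.

Stantcheva, S. (2014). Optimal income taxation with adverse selection in the labour market. *Review of Economic Studies* 81, 1296–1329.

Whitmeyer, M. (2026). Labels. arXiv:2606.26064.
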